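# A SHORT PROOF OF THE HANNAN–ROBBINS THEOREM ON COMPOUND DECISIONS BETWEEN TWO DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Each of $n$ independent observations comes from one of two distinct known distributions. All are to be classified at once, and the loss is the weighted proportion of errors. Following a program of Robbins [1], Hannan and Robbins [2] showed that a certain plug-in rule has, for large $n$, a risk uniformly close to the envelope risk of the permutation invariant rules. Their lower bound for this envelope, like the later ones discussed in Section 8, rests on a comparison of symmetrized product measures.

This note proves their theorem in full, including its almost sure form, without any such comparison. A one-line identity shows that the best invariant rule cuts the likelihood ratios at a data-dependent level. So does the plug-in rule, and one application of the Glivenko–Cantelli theorem therefore handles both. The only other limit theorem needed is the strong law of large numbers. As a by-product, the simple and invariant envelopes are shown to differ by $O(n^{-1/2})$, with a constant that does not depend on the two distributions.

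**2. Statement of the problem.** Let $\mu_0\ne\mu_1$ be probability measures on a measurable space, and put $\mu=\mu_0+\mu_1$. Choose a density $z=d\mu_1/d\mu$ with values in $[0,1]$, so that $1-z=d\mu_0/d\mu$. The parameter $\boldsymbol\theta$ lies in $\Omega=\{0,1\}^n$, and the observations $x_1,\dots,x_n$ are independent with laws $\mu_{\theta_1},\dots,\mu_{\theta_n}$. With $z_i=z(x_i)$, their density relative to $\mu^n$ is

$$d(\mathbf x,\boldsymbol\theta)=\prod_{i=1}^n\,[\theta_iz_i+(1-\theta_i)(1-z_i)].\tag{2.1}$$

Write $\bar\theta=n^{-1}\sum\theta_i$, and let $\Omega_k$ be the set of parameters with exactly $k$ ones.

A decision function, or rule, is a measurable map $\mathbf t(\mathbf x)$ into $[0,1]^n$, whose $i$th coordinate is the probability of declaring $\theta_i=1$. For fixed $a,b>0$, its loss and risk are

$$W(\mathbf t,\boldsymbol\theta)=\frac1n\sum_{i=1}^n[a\theta_i(1-t_i)+b(1-\theta_i)t_i],\qquad R(\mathbf t,\boldsymbol\theta)=E_{\boldsymbol\theta}W(\mathbf t(\mathbf x),\boldsymbol\theta).\tag{2.2}$$

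A rule is *simple* if $t_i(\mathbf x)=t(x_i)$ for a single function $t$. It is *invariant* if permuting the observations permutes the decisions in the same way. It is *R-invariant* if its risk is constant on each $\Omega_k$. Each of these classes is contained in the next. Let $\phi(\bar\theta)$ and $\phi_n(\bar\theta)$ be the infima of $R(\mathbf t,\boldsymbol\theta)$ over the simple and the R-invariant rules, respectively. The envelope of the invariant rules lies between them.

For limit statements, let $\boldsymbol\theta$ be an infinite sequence of zeros and ones, of which the $n$th problem uses the first $n$ terms. Call a sequence $Y_n=Y_n(x_1,\dots,x_n;\theta_1,\dots,\theta_n)$ *uniformly null* if for each $\epsilon>0$ there is an $N$ such that

$$P_{\boldsymbol\theta}\{|Y_n|>\epsilon\text{ for some }n\ge N\}\le\epsilon\qquad\text{for all }\boldsymbol\theta.\tag{2.3}$$

This property passes to linear combinations and to sequences smaller in absolute value. If also $|Y_n|\le M$, then $E_{\boldsymbol\theta}|Y_n|\le(1+M)\epsilon$ for $n\ge N$, so $E_{\boldsymbol\theta}|Y_n|\to0$ uniformly in $\boldsymbol\theta$.

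The result to be proved consists of Theorems 3, 4 and 5 of [2], together with the existence of the estimators they require (Theorem 2 of [2]). It is contained in Theorems 1–3 below.

**3. Simple decision functions.** The risk of a simple rule $t$ is the value at $p=\bar\theta$ of

$$\int[ap(1-t)z+b(1-p)t(1-z)]\,d\mu .\tag{3.1}$$

For any $p$ in $[0,1]$, the integrand is minimized pointwise by $t=1\{z>C(p)\}$, where

$$C(p)=\frac{b(1-p)}{ap+b(1-p)}.$$

For real $c$, let $\mathbf s_c$ be the *threshold rule* with coordinates $1\{z_i>c\}$. Put $F_r(c)=\mu_r\{z\le c\}$ for $r=0,1$. For $\mathbf s_c$ the integral (3.1) equals

$$B(c,p)=apF_1(c)+b(1-p)[1-F_0(c)].$$

Thus the simple envelope, extended to all $p$ in $[0,1]$, is

$$\phi(p)=\min_cB(c,p)=B(C(p),p).\tag{3.2}$$

Each $B(c,\cdot)$ is affine with slope in $[-b,a]$. So for $p,q$ in $[0,1]$, the difference $B(C(q),\cdot)-B(C(p),\cdot)$ has slope at most $a+b$ in absolute value. By (3.2) it is nonpositive at $q$ and nonnegative at $p$. Hence

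$$0\le B(C(q),p)-\phi(p)\le(a+b)|p-q|.\tag{3.3}$$

**4. Uniform estimation of losses and of a proportion.** The largest discrepancy between the loss and the risk of a threshold rule is

$$\Delta_n(\mathbf x,\boldsymbol\theta)=\sup_c\,|W(\mathbf s_c(\mathbf x),\boldsymbol\theta)-B(c,\bar\theta)|.\tag{4.1}$$

It is at most $\max(a,b)$. It is measurable because, by right continuity, $c$ may be restricted to the rationals.

To estimate $\bar\theta$, take any $\mu$-integrable $h$ with $\int h\,d\mu_r=r$ for $r=0,1$. Let $\hat p_n$ be the point of $[0,1]$ nearest to $n^{-1}\sum h(x_i)$. One such function is

$$h=\frac{1\{z>\tfrac12\}-\mu_0\{z>\tfrac12\}}{\rho},\qquad \rho=\mu_1\{z>\tfrac12\}-\mu_0\{z>\tfrac12\}.\tag{4.2}$$

Here $\rho$ is the total variation distance between $\mu_0$ and $\mu_1$, which is positive.

**THEOREM 1.** *The sequences $\Delta_n$ and $\hat p_n-\bar\theta$ are uniformly null. In particular, $\delta_n=\max_{\boldsymbol\theta\in\Omega}E_{\boldsymbol\theta}\Delta_n$ tends to $0$.*

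PROOF. Let $y_{rl}$, for $r=0,1$ and $l\ge1$, be independent, with $y_{rl}$ of law $\mu_r$. Given $\boldsymbol\theta$, take for $x_i$ the first unused term of row $r=\theta_i$. This realizes every $P_{\boldsymbol\theta}$ on one probability space. Put

$$U_r(m)=\sup_c\Big|\sum_{l\le m}[1\{z(y_{rl})\le c\}-F_r(c)]\Big|,\qquad V_r(m)=\Big|\sum_{l\le m}[h(y_{rl})-r]\Big|.$$

The first $n$ observations are the first $k=n\bar\theta$ terms of row $1$ and the first $n-k$ terms of row $0$. Therefore

$$n\Delta_n\le aU_1(k)+bU_0(n-k),\qquad n|\hat p_n-\bar\theta|\le V_1(k)+V_0(n-k).\tag{4.3}$$

So both $\Delta_n$ and $|\hat p_n-\bar\theta|$ are at most

$$\eta_n=\frac1n\sum_{r=0,1}\ \max_{m\le n}\,[(a+b)U_r(m)+V_r(m)],$$

which does not involve $\boldsymbol\theta$. By the Glivenko–Cantelli theorem and the strong law, $U_r(m)$ and $V_r(m)$ are almost surely $o(m)$. The maximum of the first $n$ terms of a nonnegative $o(m)$ sequence is $o(n)$. Hence $\eta_n\to0$ almost surely, which gives (2.3). ∎

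**5. The plug-in decision function.** Let $p_n(\mathbf x)$ be any estimator with values in $[0,1]$, and define $\mathbf t^*$ by

$$t_i^*(\mathbf x)=1\{z_i>C(p_n(\mathbf x))\}.$$

At each $\mathbf x$ this agrees with the threshold rule of level $C(p_n(\mathbf x))$. Thus (4.1) and (3.3) give

$$|W(\mathbf t^*(\mathbf x),\boldsymbol\theta)-\phi(\bar\theta)|\le\Delta_n+(a+b)|p_n-\bar\theta|.\tag{5.1}$$

The left side is bounded, so Theorem 1 and the remarks after (2.3) yield the following.

**THEOREM 2.** *Suppose $0\le p_n\le1$ and $p_n-\bar\theta$ is uniformly null, as holds for $p_n=\hat p_n$. Then $W(\mathbf t^*(\mathbf x),\boldsymbol\theta)-\phi(\bar\theta)$ is uniformly null, and*

$$\max_{\boldsymbol\theta\in\Omega}|R(\mathbf t^*,\boldsymbol\theta)-\phi(\bar\theta)|\to0 .$$

**6. Invariant and R-invariant decision functions.** Fix $k$ with $0\le k\le n$, and put

$$D(\mathbf x)=\sum_{\boldsymbol\omega\in\Omega_k}d(\mathbf x,\boldsymbol\omega),\qquad A_i(\mathbf x)=\sum_{\boldsymbol\omega\in\Omega_k}\omega_i\,d(\mathbf x,\boldsymbol\omega).$$

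By (2.2), every rule satisfies

$$\sum_{\boldsymbol\omega\in\Omega_k}R(\mathbf t,\boldsymbol\omega)=\frac1n\sum_{i=1}^n\int\{aA_i+t_i[bD-(a+b)A_i]\}\,d\mu^n .\tag{6.1}$$

This is minimized by the rule $\mathbf u$ with $u_i=1\{(a+b)A_i>bD\}$.

**LEMMA.** *For each $\mathbf x$ there is a real $c$ with $\mathbf u(\mathbf x)=\mathbf s_c(\mathbf x)$.*

PROOF. Let $i\ne j$. Only those $\boldsymbol\omega$ with $\omega_i\neq\omega_j$ contribute to $A_i-A_j$. Pair them by interchanging $\omega_i$ and $\omega_j$. Since $z_i(1-z_j)-(1-z_i)z_j=z_i-z_j$, formula (2.1) gives

$$A_i-A_j=(z_i-z_j)\sum_{\substack{\boldsymbol\omega\in\Omega_k\\ \omega_i=1,\ \omega_j=0}}\ \prod_{l\ne i,j}[\omega_lz_l+(1-\omega_l)(1-z_l)].\tag{6.2}$$

The sum is nonnegative, so $z_i\ge z_j$ implies $u_i\ge u_j$. Take for $c$ the largest $z_i$ with $u_i=0$, or $c=-1$ if there is none. ∎

**THEOREM 3.** *For all $n$ and all $\boldsymbol\theta$ in $\Omega$,*

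$$\phi(\bar\theta)-\delta_n\le\phi_n(\bar\theta)\le\phi(\bar\theta).$$

*Consequently, under the hypothesis of Theorem 2,*

$$\max_{\boldsymbol\theta\in\Omega}|R(\mathbf t^*,\boldsymbol\theta)-\phi_n(\bar\theta)|\to0.$$

PROOF. The upper bound holds because simple rules are R-invariant. For the lower bound let $k=n\bar\theta$. By the Lemma, (4.1) and (3.2),

$$W(\mathbf u(\mathbf x),\boldsymbol\omega)\ge\phi(\bar\theta)-\Delta_n(\mathbf x,\boldsymbol\omega)\qquad\text{for all }\mathbf x\text{ and all }\boldsymbol\omega\in\Omega_k .$$

Taking expectations gives $R(\mathbf u,\boldsymbol\omega)\ge\phi(\bar\theta)-\delta_n$ throughout $\Omega_k$. Since $\mathbf u$ minimizes (6.1), the average risk over $\Omega_k$ of any rule is at least $\phi(\bar\theta)-\delta_n$. For an R-invariant rule this average is its risk at $\boldsymbol\theta$. The last assertion follows from Theorems 1 and 2. ∎

This completes the proof of the theorem of Hannan and Robbins.

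**7. Rates.** Nothing above depends on this section. Let $G_m$ be the empirical distribution function of $m$ independent observations from any distribution function $G$ on the line. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [3] states that

$$P\{\sqrt m\,\sup|G_m-G|>\lambda\}\le2e^{-2\lambda^2},\qquad\lambda>0.$$

Integrating over $\lambda$ gives $EU_r(m)\le\sqrt{\pi m/2}$. By (4.3) and the Schwarz inequality, $\delta_n\le\sqrt{\pi(a^2+b^2)/(2n)}$. Also, the function (4.2) has variance at most $1/(4\rho^2)$ under either law, so its estimator satisfies $E_{\boldsymbol\theta}|\hat p_n-\bar\theta|\le1/(2\rho\sqrt n)$. Inserting these bounds in Theorem 3 and (5.1) proves the next result.

**THEOREM 4.** *For all $\mu_0\neq\mu_1$, all $n$ and all $\boldsymbol\theta$ in $\Omega$,*

$$0\le\phi(\bar\theta)-\phi_n(\bar\theta)\le\sqrt{\frac{\pi(a^2+b^2)}{2n}}.$$

*If $\mathbf t^*$ uses the estimator $\hat p_n$ built from (4.2), then*

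$$|R(\mathbf t^*,\boldsymbol\theta)-\phi(\bar\theta)|\le\sqrt{\frac{\pi(a^2+b^2)}{2n}}+\frac{a+b}{2\rho\sqrt n}.$$

The order of the first bound cannot be improved in general. Take $a=b=1$, $n$ even and $\bar\theta=\frac12$. Let $x_i$ equal $\theta_i$ with probability $\frac12$ and be blank otherwise, so that $\phi(\frac12)=\frac14$. Consider the invariant rule that copies every visible value and fills all blanks with the value seen less often, using $0$ in a tie. If $K_r$ counts the blanks with $\theta_i=r$, its loss is $\min(K_0,K_1)/n$. The $K_r$ are independent binomial $(n/2,\frac12)$ variables, so the central limit theorem gives

$$\phi(\tfrac12)-\phi_n(\tfrac12)\ge\frac{E|K_0-K_1|}{2n}\sim\frac1{\sqrt{8\pi n}}.$$

**8. Relation to earlier work.** Sections 3–5 are a condensed form of the argument in [2], with a standard coupling used to obtain uniformity in $\boldsymbol\theta$. The averaging over $\Omega_k$ in (6.1) is also from [2]. Rates for plug-in rules go back to Hannan and Van Ryzin [4], and Bayes rules for symmetric priors were studied by Gilliland, Hannan and Huang [5].

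The simplification is in the lower bound for $\phi_n$. The earlier proofs known to me show that the other observations carry little information about a given $\theta_i$, by bounding a distance between permutation mixtures.

- Hannan and Robbins quote a lemma of Hannan [6], which they do not prove. It requires nondisjoint measures and $\bar\theta$ bounded away from $0$ and $1$.
- Hannan and Huang [7] obtain the order $n^{-1/2}$ for finitely many states, by way of a separate theorem on symmetrized products [8]. The constant in their stated bound is unbounded as $\rho$ increases to $1$.
- Greenshtein and Ritov [9] give a short comparison for two states. They work with squared error and assume a finite variance for a likelihood ratio.
- Han and Niles-Weed [10] treat bounded losses for families of finite $\chi^2$ diameter, using bounds on permanents. Liang and Han [11] sharpen the mixture estimates.

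Here that step is replaced by the identity (6.2). The lower bound then needs no probabilistic estimate beyond the one already required for the plug-in rule. It also needs no moment condition, and no separate treatment of disjoint measures or extreme proportions. The argument does use the two-state structure, and it does not recover the more general results of [7] and [9]–[11].

The ordering in the Lemma is not itself new. The interchange argument is classical in ranking problems; see Eaton [12]. It also expresses the familiar fact that inclusion probabilities in conditional Poisson sampling are ordered like the weights; see [13]. Optimal rules with data-dependent thresholds appear in multiple testing in Heller and Rosset [14] and Nie and Wu [15], and for permutation invariant rules in Weinstein [16]. The contribution of this note is to combine the ordering with (4.1) to obtain Theorem 3. I know of no earlier proof along these lines, although I have not examined the full texts of [4]–[8].
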